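# Hyper-Knowledge without an Error Floor: Sharp Limits of FedHKD and a Convergent Variant

Claude

*Autonomous unpublished manuscript*

## Abstract

FedHKD (Chen, Wang and Vikalo, 2023) regularizes federated training with class means of features and soft predictions, called hyper-knowledge. Its convergence theorem controls the average squared gradient only above a floor that is linear in the regularization weights $\lambda,\gamma$. We determine the floor exactly and then remove it. For the unmodified algorithm, the worst-case floor is $\lambda^2L_3^2+\gamma^2L_2^2$, where $L_2,L_3$ are Lipschitz constants of the feature extractor and the classifier. The upper bound allows heterogeneous data, partial participation and arbitrary privacy noise. The lower bound applies to every method whose hyper-knowledge is accurate. We then propose FedHKD+, in which clients share one more vector per class in order to differentiate through the hyper-knowledge. For all $\lambda,\gamma$ and any fixed noise level, it reaches any prescribed stationarity accuracy for the exact, nonsmooth FedHKD loss. With full participation and no privacy noise, its round complexity has the same form as that of FedAvg on smooth losses, including the linear speedup.

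## 1 Introduction

In federated learning, clients train on private data and a server averages their models (McMahan et al., 2017). When class distributions differ across clients, it helps to exchange class-level summaries as well. FedProto (Tan et al., 2022) shares mean features. FedHKD (Chen, Wang and Vikalo, 2023; henceforth CWV) also shares mean soft predictions, and penalizes the Euclidean distance to both summaries.

The summaries move with the model, so the loss changes in every round. Theorem 3 of CWV asserts that each client's average squared gradient falls below $\epsilon$, but its round count is positive only if
$$\epsilon>\epsilon_0:=2V\big(\lambda L_3(L_2+1)+\gamma L_2\big),$$
where $V$ bounds the stochastic gradients. The theorem also assumes a smooth loss, although unsquared norms are not smooth, and its proof omits the privacy noise. Finally, the per-client assertion can fail on heterogeneous data (Section 4.1).

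We prove two results that address these limitations.

- **The exact floor.** Let $\kappa^2=\lambda^2L_3^2+\gamma^2L_2^2$. Under weaker assumptions than those of CWV, the squared aggregated gradient of FedHKD is on average at most $\kappa^2$ plus a vanishing error (Theorem 1). The constant in front of $\kappa^2$ cannot be lowered (Theorem 2).
- **Convergence without a floor.** FedHKD+ accounts for the dependence of the hyper-knowledge on the model. It finds an $\epsilon$-stationary point of the noise-free loss for every $\epsilon>0$, with no restriction on $\lambda$ or $\gamma$ (Theorems 3 and 4).

Throughout, $\epsilon$ bounds a *squared* norm.

## 2 Related Work

### 2.1 Heterogeneous Federated Learning

On a fixed smooth loss, FedAvg needs $O(\epsilon^{-1}+\epsilon^{-3/2}+\sigma^2\epsilon^{-2}/(mE))$ rounds with $m$ clients and $E$ local steps, suppressing other constants (Karimireddy et al., 2020; Koloskova et al., 2020). Our drift estimate follows these analyses. For nonsmooth weakly convex client losses, Yuan and Li (2022) obtain $O(\epsilon^{-2})$ rounds with exact local proximal steps. Composite methods (Huang et al., 2026; S. Dai et al., 2026) use the proximal map of a common regularizer. The FedHKD regularizer couples the private samples of different clients, so it fits neither setting.

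### 2.2 Learning with Moving Prototypes

CWV follow the proof scheme of FedProto. A floor proportional to a gradient bound persists in recent work such as FedHPro (H. Wang et al., 2026, Theorem 3.1). FedNH (Y. Dai et al., 2023) lowers its floor by updating prototypes more slowly as $\epsilon$ decreases. For smooth losses that depend on the deployed model, Li and Wai (2024) prove a floor of order $a\sigma+a^2$ at sensitivity $a$, and of order $a^2$ under lazy deployment.

Theorem 1 adapts the biased-gradient argument of Ajalloeian and Stich (2020). Their tightness example chooses the bias freely. In Theorem 2 the bias must come from actual class means.

### 2.3 Nonsmooth Compositional Optimization

We measure nonsmooth stationarity by the Moreau envelope, following Davis and Drusvyatskiy (2019). In centralized problems, proximal stages give complexity $\tilde O(\epsilon^{-3/2})$ with exact oracles (Drusvyatskiy and Paquette, 2019) and $\tilde O(\epsilon^{-3})$ with stochastic ones (Rafique et al., 2022; Zhang et al., 2022). Variance reduction improves the latter exponent to $5/2$ when one sample can be evaluated at two points (X. Chen et al., 2025).

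We borrow the proximal stages from this literature, and the extrapolated dual step from Chambolle and Pock (2011) and Hamedani and Aybat (2021). Exchanging derivatives with respect to shared statistics was used for batch normalization by Y. Wang et al. (2023). Our contribution is to realize these steps with class-wise messages, to cancel the bias caused by privacy noise, and to prove convergence with local training on heterogeneous data.

## 3 Methodology

### 3.1 Problem Formulation

Client $i\in\{1,\dots,m\}$ holds a finite dataset $\mathcal D_i$, which is a fraction $p_i$ of the pooled data $\mathcal D$. Class $j\in\{1,\dots,n\}$ has frequency $\pi_j>0$ in $\mathcal D$. A model $\theta=(\phi,\omega)$ consists of a feature extractor $R_\phi$ and a classifier. The softmax of the classifier's logits at temperature $\tau$ is $S_\omega(h)$. Let $f_i$ be client $i$'s mean cross-entropy, and let $f=\sum_ip_if_i$.

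Given hyper-knowledge $\mathcal K=(\mathcal H^j,\mathcal Q^j)_j$, the FedHKD loss is
$$\mathcal L_i(\theta;\mathcal K)=f_i(\theta)+\frac\lambda n\sum_{j}\|S_\omega(\mathcal H^j)-\mathcal Q^j\|+\gamma\,\mathbb E_{(x,y)\sim\mathcal D_i}\|R_\phi(x)-\mathcal H^y\|.\tag{1}$$
Terms for unshared classes are dropped. At a kink, $\nabla\mathcal L_i$ denotes a fixed measurable choice of Clarke subgradient.

In round $t$ of FedHKD, clients start from $\theta_i^{t,0}=\theta^t$ and take $E$ stochastic gradient steps of size $\eta$ on $\mathcal L_i(\cdot\,;\mathcal K^t)$. The server sets $\theta^{t+1}=\sum_iw_i^t\theta_i^{t,E}$. It forms $\mathcal K^{t+1}$ from class means computed at the local models, with noise added to the feature means. Initially $\mathcal K^1=\emptyset$.

We allow two participation schemes, described by parameters $s$ and $q$.

- **Full participation:** $w_i^t=p_i$, $s=1/\sum_ip_i^2$ and $q=0$.
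- **Sampling:** $p_i=1/m$, a fresh uniform set of $s<m$ clients receives weights $1/s$, and $q=\frac{m-s}{s(m-1)}\le1$.

In the analysis, unselected clients run their local steps virtually.

The exact hyper-knowledge $K(\theta)$ of a model consists of
$$H^j(\phi)=\mathbb E_{\mathcal D}[R_\phi(x)\mid y=j],\qquad Q^j(\theta)=\mathbb E_{\mathcal D}[S_\omega(R_\phi(x))\mid y=j].$$
The loss that a model incurs against its own hyper-knowledge is
$$\Phi(\theta)=\sum_ip_i\,\mathcal L_i(\theta;K(\theta)).\tag{2}$$

### 3.2 Differentiating through Hyper-Knowledge

FedHKD treats $K(\theta)$ as a constant when it differentiates. FedHKD+ minimizes (2) itself, using two devices.

**Anchors.** Training proceeds in stages of $k$ rounds. Each stage starts at an anchor $z=(\phi_z,\omega_z)$. The server obtains $\tilde H^j$, the average of $k$ noisy releases of $H^j(\phi_z)$, and sets $J^j=\partial_hS_{\omega_z}(\tilde H^j)$. The stage works with the residuals
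$$c_j(\theta)=\lambda\big[S_\omega(\tilde H^j)+J^j(H^j(\phi)-\tilde H^j)-Q^j(\theta)\big],\qquad c_{x,y}(\theta)=\gamma\big[R_\phi(x)-H^y(\phi)\big].\tag{3}$$
These are affine in $H^j$, so zero-mean privacy noise does not bias them.

**Directions.** Since $\|c\|=\max_{\|u\|\le1}\langle u,c\rangle$, we attach a vector in the unit ball to each residual. There is one vector $v_j$ per class, and one vector $u_{x,y}$ per sample, stored by the sample's owner.

### 3.3 Global Hyper-Knowledge Aggregation

In round $t$ of a stage, all clients report their class means at $\theta^t$. The server broadcasts $Q^j(\theta^t)$ and a noisy version of $H^j(\phi^t)$. Substituting these into (3) gives estimates $\hat c^t$ of the residuals at $\theta^t$.

Let $\Pi$ be projection onto the unit ball. Starting from zero directions and $\hat c^0=\hat c^1$, set
$$v_j^t=\Pi\big(v_j^{t-1}+\alpha(2\hat c_j^t-\hat c_j^{t-1})\big),\qquad u_{x,y}^t=\Pi\big(u_{x,y}^{t-1}+\alpha(2\hat c_{x,y}^t-\hat c_{x,y}^{t-1})\big).\tag{4}$$
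Clients then report noisy class means of their $u^t_{x,y}$. The server broadcasts
$$\mathcal U^{j,t}=\mathbb E_{\mathcal D}[u_{x,y}^t\mid y=j]+\xi^{j,t},$$
where $\xi^{j,t}$ is the aggregated noise. This is the only new shared statistic.

### 3.4 Local Training Objective

Client $i$ computes $b_i^t=\nabla\mathcal A_i^t(\theta^t)$ in one backward pass over its data, where
$$\begin{aligned}\mathcal A_i^t(\theta)={}&\frac\lambda n\sum_j\langle v_j^t,S_\omega(\tilde H^j)\rangle+\gamma\,\mathbb E_{\mathcal D_i}\langle u_{x,y}^t-\mathcal U^{y,t},R_\phi(x)\rangle\\&+\mathbb E_{\mathcal D_i}\Big[\frac{\lambda}{n\pi_y}\big\langle v_y^t,\;J^yR_\phi(x)-S_\omega(R_\phi(x))\big\rangle\Big].\end{aligned}\tag{5}$$
Its objective for the round is the smooth function $f_i(\theta)+\langle b_i^t,\theta\rangle$.

### 3.5 FedHKD+: Summary of the Framework

> **Algorithm 1 (FedHKD+).** Input: $z_1$, $\eta$, $\alpha$, $E$, a stage length $k$, and a number of rounds $T$ divisible by $k$.
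>
> For each stage $l=1,\dots,T/k$:
> 1. Set $\theta^1=z=z_l$. Compute $\tilde H^j$ and $J^j$, and reset the directions to zero.
> 2. For $t=1,\dots,k$:
>    - Aggregate the hyper-knowledge at $\theta^t$, apply (4), and aggregate $\mathcal U^{j,t}$.
>    - Each selected client takes $E$ stochastic gradient steps of size $\eta$ on $f_i+\langle b_i^t,\cdot\rangle$, starting from $\theta^t$.
>    - Set $\theta^{t+1}=\sum_iw_i^t\theta_i^{t,E}-\frac2k(\theta^t-z)$.
> 3. Set $z_{l+1}=\frac1k\sum_{t=1}^k\theta^{t+1}$.
>
> Output one of $z_1,\dots,z_{T/k}$ uniformly at random.

### 3.6 Convergence Analysis

The assumptions and all proofs are in Appendix A. There, $L_1$ is the smoothness constant of the cross-entropy, $\sigma^2$ bounds the gradient variance, and $G$ bounds the heterogeneity of the cross-entropy gradients. Write
$$\kappa=\sqrt{\lambda^2L_3^2+\gamma^2L_2^2},\qquad\Gamma=G+\frac\sigma{\sqrt E},\qquad\Sigma=\sqrt q\,G+\frac\sigma{\sqrt{sE}}.$$

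**The unmodified algorithm.** With sums over $1\le t\le T$ and $0\le e<E$, define
$$X^2=\frac1{TE}\sum_{t,e}\mathbb E\Big\|\sum_ip_i\nabla\mathcal L_i(\theta_i^{t,e};\mathcal K^t)\Big\|^2,\qquad Y^2=\frac1{TE}\sum_{t,e}\sum_ip_i\,\mathbb E\|\nabla\mathcal L_i(\theta_i^{t,e};\mathcal K^t)\|^2.$$
The quantity $Y^2$ is the criterion of CWV, averaged over clients.

**Theorem 1 (FedHKD convergence rate).** Let Assumptions 1–3 hold, let $\Delta=f(\theta^1)-\inf f$, and suppose $\mu:=L_1\eta E\le1/10$. For any hyper-knowledge $\mathcal K^t$ determined before round $t$,
$$X\le\kappa+\mathcal E,\qquad Y\le\kappa+G+\mathcal E,\qquad\text{where}\quad\mathcal E=14\mu(\kappa+\Gamma)+2\sqrt{\frac{2L_1\Delta}{\mu T}+3\mu\Sigma^2}.$$
For a suitable $\eta$ and an absolute constant $C$, we have $\mathcal E^2\le\epsilon$ whenever
$$T\ge C\,\frac{L_1\Delta}\epsilon\Big(1+\frac{\kappa+\Gamma}{\sqrt\epsilon}+\frac{\Sigma^2}\epsilon\Big).\tag{6}$$

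**Theorem 2 (The floor is exact).** Fix $n\ge3$, $m,E\ge1$, $\lambda,\gamma\ge0$, positive $L_1,L_2,L_3,\tau,\zeta$, and $\delta\in(0,1)$. There is an instance with identical clients and features of norm $\zeta$, satisfying Assumptions 1–4 with $G=\sigma=0$, and there is $r_0>0$, such that
$$\|\nabla\mathcal L_i(\theta;\mathcal K)\|\ge(1-\delta)\kappa\quad\text{for all }\theta\text{ and all }\mathcal K\text{ with }\|\mathcal K-K(\theta)\|\le r_0.\tag{7}$$
Run FedHKD on this instance with all classes shared. Suppose that in each round the aggregated privacy noise has norm at most $r_0/2$ with probability at least $1-\delta$. Then, for all sufficiently small $\eta$ and all $T$,
$$X^2=Y^2\ge(1-1/T)(1-\delta)^3\kappa^2.$$

The Gaussian noise of CWV scales inversely with class size, so replicating the samples ensures the noise condition. Theorems 1 and 2 therefore give
$$\sup_{\text{instances}}\ \limsup_{\eta\to0}\ \limsup_{T\to\infty}X^2=\lambda^2L_3^2+\gamma^2L_2^2.$$

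**The new algorithm.** By (7), no method that keeps its hyper-knowledge accurate can guarantee a small gradient with $\mathcal K$ held fixed. We therefore measure stationarity of $\Phi$.

Suppose $\lambda+\gamma>0$. Let $M_2,M_3$ be the curvature constants of Assumption 4, and $\nu_H,\nu_U$ the noise levels of Assumption 5. Put $\ell=\sqrt{1+L_2^2}$, $M=M_3\ell^2+L_3M_2$ and $\beta=\max_j1/(n\pi_j)\ge1$. Define
$$\begin{aligned}\rho&=L_1+2\lambda M+2\gamma M_2,&\Lambda&=3\beta\lambda L_3\ell+(2+\nu_U)\gamma L_2,\\ \varsigma&=(\lambda L_3+\gamma)\nu_H,&\Sigma_+&=\Sigma+\sqrt q\,\Lambda+\gamma L_2\nu_U.\end{aligned}$$

Lemma 2 shows that $\Phi$ is $\rho$-weakly convex, meaning that $\Phi+\frac\rho2\|\cdot\|^2$ is convex. Its Moreau envelope
$$\widehat\Phi(z)=\min_\theta\{\Phi(\theta)+2\rho\|\theta-z\|^2\}$$
therefore has a unique minimizer $\hat z$, and $\nabla\widehat\Phi(z)=4\rho(z-\hat z)\in\partial\Phi(\hat z)$ (Davis and Drusvyatskiy, 2019). Thus $\|\nabla\widehat\Phi(z)\|^2\le\epsilon$ places $z$ within $\sqrt\epsilon/(4\rho)$ of a point where $\Phi$ has a subgradient of squared norm at most $\epsilon$.

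**Theorem 3 (Descent in one stage).** Let Assumptions 1–5 hold. Take $k\ge30$, $\eta=1/(\rho kE)$ and $1/\alpha=4\Lambda^2/(\rho k)+\varsigma\sqrt k$. Then, conditionally on the history before stage $l$,
$$\mathbb E\,\Phi(z_{l+1})\le\Phi(z_l)-\frac{\|\nabla\widehat\Phi(z_l)\|^2}{16\rho}+\frac{100(\Lambda+\Gamma)^2}{\rho k^2}+\frac{4\Sigma_+^2}{\rho k}+\frac{9\varsigma}{\sqrt k}.$$

**Theorem 4 (FedHKD+ convergence rate).** In the setting of Theorem 3, let $\Delta_\Phi=\Phi(z_1)-\inf\Phi$. For every $\epsilon\in(0,\rho\Delta_\Phi]$ there is a stage length $k$ for which the output $z$ satisfies $\mathbb E\|\nabla\widehat\Phi(z)\|^2\le\epsilon$ after
$$T=O\left(\frac{\rho\Delta_\Phi}\epsilon\Big(1+\frac{\Lambda+\Gamma}{\sqrt\epsilon}+\frac{\Sigma_+^2}\epsilon+\frac{\rho^2\varsigma^2}{\epsilon^2}\Big)\right)\tag{8}$$
rounds. The implied constant is absolute.

## 4 Examples and Discussion

### 4.1 Examples

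**The per-client bound needs a heterogeneity term.** Take $\lambda=\gamma=0$, logits $(\omega,0)$, and two equally weighted clients that each hold one of two classes. Then $f_1=\log(1+e^{-\omega})$ and $f_2=\log(1+e^\omega)$. Start from $\omega=0$ with exact gradients. The two updates cancel in every round, while each local gradient has magnitude at least $1/2-\eta E/4$.

Here $\epsilon_0=0$, so Theorem 3 of CWV cannot hold as stated. Its proof discards the inner product between a client's gradient and the displacement caused by averaging, which is positive in this example.

**FedHKD does not find stationary points of $\Phi$ either.** Let the logits be identically zero. In each class, let the inputs be $0$ and $1$ with frequencies $3/4$ and $1/4$. Set $R_\phi(0)=L_2\phi/3$ and $R_\phi(1)=1+L_2\phi$. At $\phi=0$, the derivative of (1) is $\gamma(-\frac34\cdot\frac{L_2}3+\frac14L_2)=0$, so noise-free FedHKD never moves. However,
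$$\Phi=\log n+\tfrac{3\gamma}8\,|1+2L_2\phi/3|$$
has slope $\gamma L_2/4$ there. Changing the criterion alone therefore does not remove the floor.

### 4.2 Performance Analysis

| Result | Algorithm | Criterion | Floor |
|---|---|---|---|
| CWV, as stated | FedHKD | local gradient | $\epsilon_0\ge2V\kappa$ |
| Theorem 1 | FedHKD | local gradient, $Y^2$ | at most $(\kappa+G)^2$ |
| Theorems 1 and 2 | FedHKD | aggregated gradient, $X^2$ | exactly $\kappa^2$ |
| Theorem 4 | FedHKD+ | stationarity of $\Phi$ | $0$ |

**Size of the floor.** The bound of CWV is informative only if $\epsilon_0<V^2$. In that case $\kappa^2\le\epsilon_0^2/(4V^2)<\epsilon_0/4$. For identical clients, $G=0$ and symmetry give the floor $\kappa^2$ for each client individually.

**Number of rounds.** With full participation and no privacy noise, $\varsigma=0$ and $\Sigma_+^2=\sigma^2/(sE)$. Then (8) has the form of (6) and of the smooth FedAvg bound. Once $E\ge\sigma^2/\epsilon$, it gives $O(\epsilon^{-3/2})$ rounds for a nonsmooth loss. Privacy noise adds terms of order $\epsilon^{-2}$ and $\epsilon^{-3}$, but no floor. We do not claim that these exponents are optimal.

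**Cost of a round.** A round of FedHKD+ has one model exchange and two exchanges of class-wise vectors. All clients take part in the latter two, even when local training is sampled.

### 4.3 Privacy Analysis

Given the broadcast history, $u_{x,y}^t$ depends only on its own sample and has norm at most one. Suppose client $i$ has $N_i^j$ samples of class $j$. Replacing one of them by another sample of that class changes the reported mean by at most $2/N_i^j$, so the Gaussian mechanism applies to the new statistic. The anchors double the number of releases of feature means.

As in FedHKD, model updates and soft predictions are not privatized, and privacy loss accumulates over rounds. Theorem 4 concerns a fixed noise level per release, not a fixed total privacy budget.

## 5 Conclusion

The worst-case error floor of FedHKD is exactly $\lambda^2L_3^2+\gamma^2L_2^2$. It arises because hyper-knowledge moves with the model but is held constant during differentiation. Sharing one more vector per class lets clients account for this motion. The resulting method has no floor from regularization, heterogeneity or privacy noise. Its empirical performance and the optimal dependence on privacy noise remain open.

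## A Appendix: Convergence Analysis

### A.1 Assumptions

**Assumption 1 (Lipschitz continuity).** Each $\nabla f_i$ is $L_1$-Lipschitz. For every $x$ and $h$, the map $\phi\mapsto R_\phi(x)$ is $L_2$-Lipschitz and the map $\omega\mapsto S_\omega(h)$ is $L_3$-Lipschitz. The three constants are positive.

**Assumption 2 (Stochastic gradients).** Given the past, each stochastic gradient is unbiased for the gradient of the client's current objective and has variance at most $\sigma^2$. Clients draw their batches independently of one another and of the current round's selection.

**Assumption 3 (Heterogeneity).** For all $\theta$, $\sum_ip_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le G^2$.

These follow from the assumptions of CWV. In their first round $\mathcal L_i=f_i$, so their smoothness assumption applies to $f_i$, and their gradient bound gives $G\le V$. Theorem 1 needs nothing more.

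**Assumption 4 (Smooth components).** The Jacobian of $\phi\mapsto R_\phi(x)$ is $M_2$-Lipschitz, and that of $(\omega,h)\mapsto S_\omega(h)$ is $M_3$-Lipschitz, in operator norm. The map $h\mapsto S_\omega(h)$ is $L_3$-Lipschitz, as is also used in the proof of CWV.

**Assumption 5 (Privacy noise).** Given the past, the noise in each aggregated feature mean has mean zero and second moment at most $\nu_H^2$. The same holds for each $\xi^{j,t}$, with bound $\nu_U^2$.

### A.2 Lemmas

Let $\bar\eta=\eta E$. For random vectors indexed by a block of $T'$ rounds, define the $L^2$ norm
$$[y]^2=\frac1{T'E}\sum_{t,e}\sum_ip_i\,\mathbb E\|y_i^{t,e}\|^2.$$
A vector that lacks an index is treated as constant in that index. Averaging over $i$ or $e$ does not increase $[\cdot]$. All second moments below are finite, by induction over the steps.

**Lemma 1 (Local training).** Suppose the stochastic gradients $g_i^{t,e}$ have conditional means $a_i^{t,e}=\nabla f_i(\theta_i^{t,e})+b_i^{t,e}$, with $[b]\le B$. Let Assumptions 1–3 hold and let $L_1\bar\eta\le1/2$. Use a bar on $a$ and $b$ for the $p$-weighted average over clients, and put
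$$\tilde a^t=\frac1E\sum_e\bar a^{t,e},\quad d^t=\frac1E\sum_{i,e}w_i^tg_i^{t,e},\quad N=[\nabla f(\theta^t)],\quad D=L_1[\theta_i^{t,e}-\theta^t].$$
Then $\sum_iw_i^t\theta_i^{t,E}=\theta^t-\bar\eta d^t$, and the following hold.

(a) $[\bar a-\nabla f(\theta^t)-\bar b]\le D$ and $[a-\nabla f(\theta^t)]\le G+B+D$.

(b) $D\le2L_1\bar\eta\,(N+B+\Gamma)$.

(c) Given the history before round $t$, the vector $d^t-\tilde a^t$ has mean zero. Moreover, $[d-\tilde a]\le\Sigma+\sqrt q\,(B+D)$.

*Proof.* The identity holds because $\sum_iw_i^t=1$. Part (a) follows from $[\nabla f_i(\theta_i^{t,e})-\nabla f_i(\theta^t)]\le D$, Assumption 3 and the triangle inequality.

For (b), write
$$\theta_i^{t,e}-\theta^t=-\eta\sum_{e'<e}a_i^{t,e'}-\eta\sum_{e'<e}(g_i^{t,e'}-a_i^{t,e'}).$$
The terms of the second sum are martingale differences. Hence
$$D\le L_1\bar\eta\big([a]+\sigma/\sqrt E\big)\le L_1\bar\eta(N+B+\Gamma+D),$$
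which gives (b).

For (c), since $\sum_i(w_i^t-p_i)=0$,
$$d^t-\tilde a^t=\sum_i(w_i^t-p_i)\Big(\frac1E\sum_ea_i^{t,e}-\nabla f(\theta^t)\Big)+\frac1E\sum_{i,e}w_i^t(g_i^{t,e}-a_i^{t,e}).$$
The weights are independent of the round's virtual trajectories, so both terms are centered. For fixed vectors $y_i$, the variance formula for sampling without replacement gives
$$\mathbb E\Big\|\sum_i(w_i^t-p_i)y_i\Big\|^2\le q\sum_ip_i\|y_i\|^2.$$
By (a), the first term has norm at most $\sqrt q(G+B+D)$. By orthogonality and $\sum_i(w_i^t)^2=1/s$, the second has norm at most $\sigma/\sqrt{sE}$. ∎

The next three lemmas concern one stage of FedHKD+ in the setting of Theorem 3. Expectations are conditional on the history up to the computation of $\tilde H$.

Collect the directions into $\mathbf u=((v_j),(u_{x,y}))$, with inner product
$$\langle\mathbf u,\mathbf u'\rangle=\frac1n\sum_j\langle v_j,v_j'\rangle+\mathbb E_{\mathcal D}\langle u_{x,y},u'_{x,y}\rangle.$$
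Let $\mathbb B$ be the product of the unit balls. On $\mathbb B$ we have $\|\mathbf u\|^2\le2$, and projection onto $\mathbb B$ acts blockwise. Collect the residuals (3) into $c(\theta)$, and set
$$\tilde\Phi(\theta)=f(\theta)+\max_{\mathbf u\in\mathbb B}\langle\mathbf u,c(\theta)\rangle.$$

**Lemma 2 (The stage model).**

(a) The map $c$ is $\Lambda$-Lipschitz. For every $\mathbf u\in\mathbb B$, the function $f+\langle\mathbf u,c\rangle$ has a $\rho$-Lipschitz gradient.

(b) The function $\Phi$ is $\rho$-weakly convex, and $\Phi-f$ is $\Lambda$-Lipschitz.

(c) With $e_0=\frac{2\lambda L_3}n\sum_j\|\tilde H^j-H^j(\phi_z)\|$, we have
$$|\tilde\Phi(\theta)-\Phi(\theta)|\le e_0+\frac\rho2\|\theta-z\|^2.$$

*Proof.* The maps $R_\phi(x)$ and $H^j(\phi)$ are $L_2$-Lipschitz with $M_2$-Lipschitz Jacobians. By the chain rule, each of
$$S_\omega(R_\phi(x)),\qquad Q^j(\theta),\qquad S_\omega(H^j(\phi)),\qquad S_\omega(\tilde H^j)+J^jH^j(\phi)$$
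is $L_3\ell$-Lipschitz in $\theta$ with an $M$-Lipschitz Jacobian. Up to a constant and its weight, each residual is a difference of two of these maps. Since $2\lambda L_3\ell+2\gamma L_2\le\Lambda$, part (a) follows.

The same bounds hold for the residuals in (2). Thus $\Phi-f$ is $\Lambda$-Lipschitz, and $\Phi$ is a maximum of functions with $\rho$-Lipschitz gradients. This proves (b).

For (c), let $F_j(h)=S_\omega(h)-S_\omega(\tilde H^j)-J^j(h-\tilde H^j)$. Then
$$|\tilde\Phi(\theta)-\Phi(\theta)|\le\frac\lambda n\sum_j\|F_j(H^j(\phi))\|.$$
Put $y_j=H^j(\phi)-H^j(\phi_z)$. Since $F_j$ is $2L_3$-Lipschitz,
$$\|F_j(H^j(\phi))\|\le2L_3\|\tilde H^j-H^j(\phi_z)\|+\|F_j(\tilde H^j+y_j)\|.$$
Moreover,
$$\|F_j(\tilde H^j+y_j)\|=\Big\|\int_0^1\big(\partial_hS_\omega(\tilde H^j+ty_j)-\partial_hS_{\omega_z}(\tilde H^j)\big)y_j\,dt\Big\|\le M_3\ell^2\|\theta-z\|^2.$$
Finally, $\lambda M_3\ell^2\le\rho/2$. ∎

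**Lemma 3 (Class-wise messages suffice).** We have $[b]\le\Lambda$. The vector
$$\bar b^t-\nabla_\theta\langle\mathbf u^t,c(\theta)\rangle\big|_{\theta=\theta^t}$$
has mean zero given the history before round $t$, and second moment at most $\gamma^2L_2^2\nu_U^2$.

*Proof.* Let $U^j=\mathbb E_{\mathcal D}[u^t_{x,y}\mid y=j]$. Grouping the samples by class gives
$$\mathbb E_{\mathcal D}\langle U^y,R_\phi(x)\rangle=\sum_j\pi_j\langle U^j,H^j(\phi)\rangle=\mathbb E_{\mathcal D}\langle u^t_{x,y},H^y(\phi)\rangle.$$
Similarly, the last term of (5) averages over clients to $\frac\lambda n\sum_j\langle v_j^t,J^jH^j(\phi)-Q^j(\theta)\rangle$. Therefore
$$\sum_ip_i\mathcal A_i^t(\theta)=\langle\mathbf u^t,c(\theta)\rangle-\gamma\sum_j\pi_j\langle\xi^{j,t},H^j(\phi)\rangle+\text{const}.$$
Differentiating and applying Assumption 5 proves the second claim.

For the first claim, (5) gives
$$\|b_i^t\|\le\lambda L_3+\gamma L_2\big(2+\mathbb E_{\mathcal D_i}\|\xi^{y,t}\|\big)+\beta\lambda L_3(L_2+\ell).$$
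The $L^2$ norm of the right side is at most $\Lambda$. ∎

**Lemma 4 (Regret of the directions).**
$$\mathbb E\max_{\mathbf u\in\mathbb B}\sum_{t=1}^k\langle c(\theta^{t+1}),\mathbf u-\mathbf u^t\rangle\le4\bar\eta\Lambda^2+5\varsigma\sqrt k+\frac1{4\bar\eta}\sum_{t=1}^k\mathbb E\|\theta^{t+1}-\theta^t\|^2.$$

*Proof.* Write $\hat c^t=c(\theta^t)+\chi^t$ for $1\le t\le k$, and extend this to $t=k+1$ with $\chi^{k+1}=0$. Since (3) is affine in $H^j$, the $\chi^t$ are martingale differences with $\mathbb E\|\chi^t\|^2\le\varsigma^2$. Let $\dot c^t=\hat c^t-\hat c^{t-1}$, so that $\dot c^1=0$.

The projection in (4) gives, for all $\mathbf u\in\mathbb B$,
$$\langle\hat c^t+\dot c^t,\mathbf u-\mathbf u^t\rangle\le\frac{\|\mathbf u-\mathbf u^{t-1}\|^2-\|\mathbf u-\mathbf u^t\|^2-\|\mathbf u^t-\mathbf u^{t-1}\|^2}{2\alpha}.$$
Summation by parts gives
$$\sum_{t=1}^k\langle\dot c^{t+1}-\dot c^t,\mathbf u-\mathbf u^t\rangle=\langle\dot c^{k+1},\mathbf u-\mathbf u^k\rangle+\sum_{t=2}^k\langle\dot c^t,\mathbf u^t-\mathbf u^{t-1}\rangle.$$
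Bound each inner product on the right by $\langle\dot c,y\rangle\le\frac\alpha2\|\dot c\|^2+\frac1{2\alpha}\|y\|^2$, and add the projection inequalities. Since $\mathbf u^0=0$,
$$\begin{aligned}\sum_{t=1}^k\langle\hat c^{t+1},\mathbf u-\mathbf u^t\rangle&\le\frac1\alpha+\frac\alpha2\sum_{t=1}^k\|\dot c^{t+1}\|^2\\&\le\frac1\alpha+\alpha\sum_{t=1}^k\Big(\Lambda^2\|\theta^{t+1}-\theta^t\|^2+\|\chi^{t+1}-\chi^t\|^2\Big).\end{aligned}$$

Replacing $\hat c^{t+1}$ by $c(\theta^{t+1})$ costs at most
$$\sqrt2\,\Big\|\sum_t\chi^{t+1}\Big\|+\sum_t\langle\chi^{t+1},\mathbf u^t\rangle,$$
uniformly in $\mathbf u$. The expectation of this cost is at most $\varsigma\sqrt{2k}$, because $\mathbf u^t$ is determined before $\chi^{t+1}$.

Finally, $1/\alpha=4\bar\eta\Lambda^2+\varsigma\sqrt k$. Hence $\alpha\Lambda^2\le1/(4\bar\eta)$ and
$$\alpha\sum_t\mathbb E\|\chi^{t+1}-\chi^t\|^2\le2\alpha k\varsigma^2\le2\varsigma\sqrt k.$$
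The claim follows from $1+2+\sqrt2<5$. ∎

### A.3 Theorems

#### Proof of Theorem 1

For any $\mathcal K$, the regularizer in (1) changes by at most
$$\lambda L_3\|\omega-\omega'\|+\gamma L_2\|\phi-\phi'\|\le\kappa\|\theta-\theta'\|$$
between $\theta$ and $\theta'$. So Lemma 1 applies with $B=\kappa$, and we have $X=[\bar a]$ and $Y=[a]$.

Smoothness gives
$$f(\theta^{t+1})\le f(\theta^t)-\bar\eta\langle\nabla f(\theta^t),d^t\rangle+\frac{L_1\bar\eta^2}2\|d^t\|^2.$$
Summing over $t$ and using Lemma 1(c),
$$I:=\frac2T\sum_t\mathbb E\langle\nabla f(\theta^t),\tilde a^t\rangle\le\frac{2L_1\Delta}{\mu T}+\mu[d]^2.$$

Let $(y,\kappa')$ be either $(\bar a,\kappa)$ or $(a,\kappa+G)$. Put $Z^2=N^2+[y]^2$ and $P=\kappa'+D$. In both cases $y$ averages to $\tilde a^t$ within round $t$. Polarization and Lemma 1(a) therefore give
$$I=Z^2-[y-\nabla f(\theta^t)]^2\ge Z^2-P^2.$$
Lemma 1(c) gives $[d]\le Z+P+\Sigma$. With $W^2=2L_1\Delta/(\mu T)+3\mu\Sigma^2$, we obtain
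$$(1-3\mu)Z^2\le(1+3\mu)P^2+W^2.$$
Multiplying by $1-3\mu$ and taking square roots yields $(1-3\mu)Z\le P+W$. By Lemma 1(b), $D\le2\mu(Z+\kappa+\Gamma)$, so
$$(1-5\mu)Z\le\kappa'+2\mu(\kappa+\Gamma)+W.$$
Since $(1-5\mu)^{-1}\le1+10\mu\le2$ and $\kappa'\le\kappa+\Gamma$,
$$[y]\le Z\le\kappa'+14\mu(\kappa+\Gamma)+2W=\kappa'+\mathcal E.$$
For (6), take $\mu$ to be a small absolute constant times $\min\{1,\sqrt\epsilon/(\kappa+\Gamma),\epsilon/\Sigma^2\}$. ∎

#### Proof of Theorem 2

We may assume $\kappa>0$; otherwise the bounds are trivial for the instance below.

*The instance.* The parameters $\phi,\omega$ are scalars. Identify the feature space $\mathbb R^2$ with $\mathbb C$. Choose an angle $\vartheta\in(0,\pi/2)$, a rational $p\in(0,1/2)$, and $r\in(0,1/(2n))$.

At every client the classes are equally frequent. Within each class, the inputs are $0$ and $\vartheta$ with frequencies $1-p$ and $p$. Put $\phi'=L_2\phi/\zeta$ and $\omega'=L_3\omega/r$, and define
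$$R_\phi(x)=\zeta e^{\mathrm i(\phi'+x)}.$$
Then $H^j(\phi)=\zeta e^{\mathrm i\phi'}(1-p+pe^{\mathrm i\vartheta})$ has constant modulus $\zeta'<\zeta$.

Choose a smooth, compactly supported $\psi:\mathbb C\to\mathbb C$ with $|\psi|\le1$ such that
$$\psi(h)=1\ \text{ if }|h|=\zeta',\qquad\psi(h)=e^{\mathrm i\vartheta}\cos\vartheta\ \text{ if }|h|=\zeta.$$
Since $n\ge3$, there is a real-linear isometry $\iota$ from $\mathbb C$ into the vectors of $\mathbb R^n$ with zero sum. Define
$$S_\omega(h)=\tfrac1n\mathbf 1+r\,\iota\big(e^{\mathrm i\omega'}\psi(h)\big).$$
This is a positive probability vector, realized by the logits $\tau\log S_\omega(h)$. For small $r$, the conditions on $R$ and $S$ in Assumptions 1 and 4 hold.

*The cross-entropy is almost constant.* All samples have the same soft prediction $\frac1n\mathbf 1+\iota(\varrho)$, where $\varrho=re^{\mathrm i(\omega'+\vartheta)}\cos\vartheta$. The labels are uniform, so $f=F(\frac1n\mathbf 1+\iota(\varrho))$ with
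$$F(y)=\log\sum_jy_j^\tau-\frac\tau n\sum_j\log y_j.$$
By permutation symmetry, the gradient of $F$ at $\frac1n\mathbf 1$ is parallel to $\mathbf 1$. For the same reason, its Hessian there is a multiple of the identity on vectors with zero sum. Hence
$$f=C_0+C_2|\varrho|^2+F_3(\varrho),\qquad\nabla F_3=O(|\varrho|^2),\quad\nabla^2F_3=O(|\varrho|).$$
The modulus $|\varrho|\le r$ is constant, while $|\partial_\omega\varrho|\le L_3$ and $|\partial_\omega^2\varrho|\le L_3^2/r$. Thus $\nabla f=O(r^2)$ and $\nabla^2f=O(r)$, uniformly in $\theta$. In particular, $\nabla f$ is $L_1$-Lipschitz for small $r$.

*The regularizer has constant gradient.* Take $\mathcal K=K(\theta)$. The feature residuals of the inputs $0$ and $\vartheta$ are nonzero, with directions $-\mathrm ie^{\mathrm i(\phi'+\vartheta/2)}$ and $\mathrm ie^{\mathrm i(\phi'+\vartheta/2)}$. Since $\partial_\phi R_\phi(x)=\mathrm iL_2e^{\mathrm i(\phi'+x)}$,
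$$\partial_\phi\mathcal L_i=-\gamma L_2(1-2p)\cos(\vartheta/2).$$
Next, $1-e^{\mathrm i\vartheta}\cos\vartheta=-\mathrm ie^{\mathrm i\vartheta}\sin\vartheta$. So $S_\omega(H^j)-Q^j$ is nonzero, with direction $\iota(-\mathrm ie^{\mathrm i(\omega'+\vartheta)})$. Since $\partial_\omega S_\omega(H^j)=L_3\,\iota(\mathrm ie^{\mathrm i\omega'})$,
$$\partial_\omega\mathcal L_i=-\lambda L_3\cos\vartheta+O(r^2).$$

Choose $p$ and $\vartheta$ small, and then $r$ small. This gives $\|\nabla\mathcal L_i(\theta;K(\theta))\|\ge(1-\delta/2)\kappa$ for all $\theta$. The instance is periodic in both parameters, and no residual vanishes at $\mathcal K=K(\theta)$. Compactness and continuity now give (7) for some $r_0>0$.

*The trajectory.* With identical clients and exact gradients, all local models coincide. For $t\ge2$, therefore, $\mathcal K^t$ equals $K(\theta^t)$ plus the privacy noise. The map $K$ is Lipschitz, and
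$$\|\theta_i^{t,e}-\theta^t\|\le\eta E(\kappa+\sup\|\nabla f\|).$$
For small $\eta$ it follows that $\|K(\theta_i^{t,e})-K(\theta^t)\|\le r_0/2$. Thus (7) applies throughout each round $t\ge2$ with probability at least $1-\delta$, which proves the bound on $X^2=Y^2$. ∎

#### Proof of Theorem 3

Write $z=z_l$ and $r=\|z-\hat z\|$. Condition on the history up to the computation of $\tilde H$. Define
$$P(\theta,\mathbf u)=f(\theta)+\langle\mathbf u,c(\theta)\rangle+\rho\|\theta-z\|^2.$$
By Lemma 2(a), for $\mathbf u\in\mathbb B$ this function is $\rho$-strongly convex in $\theta$ and has a $3\rho$-Lipschitz gradient.

Since $\bar\eta=1/(\rho k)$, the server update reads
$$\theta^{t+1}=\theta^t-\bar\eta\big(\nabla_\theta P(\theta^t,\mathbf u^t)+\delta^t\big),\qquad\delta^t=d^t-\nabla f(\theta^t)-\nabla_\theta\langle\mathbf u^t,c(\theta)\rangle\big|_{\theta=\theta^t}.$$

*One round.* Smoothness and strong convexity give
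$$P(\theta^{t+1},\mathbf u^t)-P(\hat z,\mathbf u^t)\le\langle\nabla_\theta P(\theta^t,\mathbf u^t),\theta^{t+1}-\hat z\rangle+\frac{3\rho}2\|\theta^{t+1}-\theta^t\|^2-\frac\rho2\|\theta^t-\hat z\|^2.$$
By the update rule, the inner product equals
$$\frac{\|\theta^t-\hat z\|^2-\|\theta^{t+1}-\hat z\|^2-\|\theta^{t+1}-\theta^t\|^2}{2\bar\eta}-\langle\delta^t,\theta^{t+1}-\hat z\rangle.$$
We have $3\rho/2\le1/(8\bar\eta)$ and
$$-\langle\delta^t,\theta^{t+1}-\theta^t\rangle\le2\bar\eta\|\delta^t\|^2+\frac{\|\theta^{t+1}-\theta^t\|^2}{8\bar\eta}.$$
Combining these,
$$\begin{aligned}P(\theta^{t+1},\mathbf u^t)-P(\hat z,\mathbf u^t)\le{}&\frac{\|\theta^t-\hat z\|^2-\|\theta^{t+1}-\hat z\|^2}{2\bar\eta}-\frac{\|\theta^{t+1}-\theta^t\|^2}{4\bar\eta}\\&-\frac\rho2\|\theta^t-\hat z\|^2-\langle\delta^t,\theta^t-\hat z\rangle+2\bar\eta\|\delta^t\|^2.\end{aligned}\tag{9}$$

*The error of local training.* Let $A=[\theta^t-\hat z]$. Let $\mathcal R$ be the expectation of the second line of (9), averaged over the stage. By Lemma 3, Lemma 1 applies with $B=\Lambda$. Decompose
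$$\delta^t=(d^t-\tilde a^t)+\big(\tilde a^t-\nabla f(\theta^t)-\bar b^t\big)+\big(\bar b^t-\nabla_\theta\langle\mathbf u^t,c(\theta)\rangle\big|_{\theta=\theta^t}\big).$$
The first and third terms are centered given the history before round $t$. The second has $[\cdot]$-norm at most $D$. Lemmas 1 and 3 also give $[\delta]\le\Sigma_++2D$. Since $DA\le\rho A^2/4+D^2/\rho$ and $k\ge16$,
$$\mathcal R\le-\frac\rho2A^2+DA+\frac{4\Sigma_+^2+16D^2}{\rho k}\le-\frac\rho4A^2+\frac{2D^2}\rho+\frac{4\Sigma_+^2}{\rho k}.$$

The point $\hat z$ minimizes the sum of the smooth function $f+2\rho\|\cdot-z\|^2$ and the $\Lambda$-Lipschitz function $\Phi-f$. Hence $\|\nabla f(\hat z)\|\le4\rho r+\Lambda$, and so $N\le4\rho r+\Lambda+\rho A$. Lemma 1(b) now gives
$$D^2\le\frac{12}{k^2}\big(16\rho^2r^2+\rho^2A^2+4(\Lambda+\Gamma)^2\big).$$
For $k\ge30$ we have $384/k^2\le1/2$ and $24/k^2\le1/4$. Therefore
$$\mathcal R\le\frac\rho2r^2+\frac{96(\Lambda+\Gamma)^2}{\rho k^2}+\frac{4\Sigma_+^2}{\rho k}.\tag{10}$$

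*One stage.* Note that
$$P(\theta^{t+1},\mathbf u)-P(\theta^{t+1},\mathbf u^t)=\langle c(\theta^{t+1}),\mathbf u-\mathbf u^t\rangle.$$
Sum (9) over $t$, take expectations, add Lemma 4, and divide by $k$. The terms in $\|\theta^{t+1}-\theta^t\|^2$ cancel. The telescoping term is at most $r^2/(2\bar\eta k)=\rho r^2/2$. Since $P(\hat z,\mathbf u^t)\le\tilde\Phi(\hat z)+\rho r^2$,
$$\mathbb E\max_{\mathbf u\in\mathbb B}\frac1k\sum_tP(\theta^{t+1},\mathbf u)\le\tilde\Phi(\hat z)+\frac{3\rho}2r^2+\frac{4\Lambda^2}{\rho k^2}+\frac{5\varsigma}{\sqrt k}+\mathcal R.$$

By convexity and Lemma 2(c), the maximum on the left is at least
$$\tilde\Phi(z_{l+1})+\rho\|z_{l+1}-z\|^2\ge\Phi(z_{l+1})-e_0.$$
On the right, Lemma 2(c) gives $\tilde\Phi(\hat z)\le\Phi(\hat z)+e_0+\rho r^2/2$. The function $\Phi+2\rho\|\cdot-z\|^2$ is $3\rho$-strongly convex with minimizer $\hat z$, so
$$\Phi(\hat z)+2\rho r^2\le\Phi(z)-\frac{3\rho}2r^2.$$
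Together with (10), these yield
$$\mathbb E\,\Phi(z_{l+1})\le\Phi(z)-\rho r^2+\frac{100(\Lambda+\Gamma)^2}{\rho k^2}+\frac{4\Sigma_+^2}{\rho k}+\frac{5\varsigma}{\sqrt k}+2e_0.$$

It remains to average over $\tilde H$. Each $\tilde H^j$ is a mean of $k$ releases, so $\mathbb Ee_0\le2\lambda L_3\nu_H/\sqrt k\le2\varsigma/\sqrt k$. Since $\rho r^2=\|\nabla\widehat\Phi(z)\|^2/(16\rho)$, the theorem follows. ∎

#### Proof of Theorem 4

Summing Theorem 3 over the stages gives
$$\frac kT\sum_{l=1}^{T/k}\mathbb E\|\nabla\widehat\Phi(z_l)\|^2\le\frac{16\rho\Delta_\Phi k}T+\frac{1600(\Lambda+\Gamma)^2}{k^2}+\frac{64\Sigma_+^2}k+\frac{144\rho\varsigma}{\sqrt k}.$$
Each of the four terms is at most $\epsilon/4$ when
$$\frac Tk=\Big\lceil\frac{64\rho\Delta_\Phi}\epsilon\Big\rceil,\qquad k=\Big\lceil\max\Big\{30,\ \frac{80(\Lambda+\Gamma)}{\sqrt\epsilon},\ \frac{256\Sigma_+^2}\epsilon,\ \Big(\frac{576\rho\varsigma}\epsilon\Big)^2\Big\}\Big\rceil.$$
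The product of these two numbers satisfies (8). ∎
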